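# Sharp Stability and Generalization Bounds for Nesterov's Accelerated Gradient Method on Convex Losses with Lipschitz Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nesterov's accelerated gradient method (NAG) minimizes a smooth convex empirical risk at the optimal rate, but its behavior on unseen data is less well understood. After $T$ iterations on $n$ examples, its uniform stability is $O(T^2/n)$ for quadratic losses and $\exp(\Theta(T))/n$ for general smooth convex losses. However, the exponential lower bound relies on a discontinuous Hessian, which leaves a gap between polynomial and exponential growth for losses with Lipschitz Hessians. In this paper, we close this gap by showing that the worst-case stability for this class is $\exp(\Theta(T^{5/8}))/n$. We also determine how the exponent depends on the learning rate and on the smoothness constants. Furthermore, we prove that the instability causes actual overfitting. With the best learning rate and stopping time, the dimension-free worst-case excess risk of NAG is $\Theta((\log n)^{-16/5})$.

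**Keywords:** Nesterov's accelerated gradient method; Uniform stability; Stochastic convex optimization; Lipschitz Hessian; Sample complexity

## 1. Introduction

Momentum methods are among the standard tools for fitting models to data. On a smooth convex objective, Nesterov's accelerated gradient method (NAG) [1] reaches an error of $O(1/T^2)$ in $T$ iterations, whereas gradient descent (GD) reaches $O(1/T)$. In learning, however, the objective is only an empirical estimate of the risk. Dimension-free guarantees for the risk itself usually come from uniform stability [2], which measures the effect of replacing one of the $n$ training examples.

The uniform stability of GD on smooth convex losses is $O(T/n)$ [3]. Chen *et al.* [4] proved the bound $O(T^2/n)$ for NAG on quadratic losses and conjectured it for all smooth convex losses. Attia and Koren [5] refuted the conjecture by showing that the correct order is $\exp(\Theta(T))/n$.

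Nevertheless, their counterexample is piecewise quadratic. Its second derivative jumps from zero to the maximal value on intervals as short as the distance between the two runs being compared. Common losses, such as the logistic loss, have Lipschitz Hessians and cannot behave in this way. To our knowledge, the best bounds for this class are a polynomial lower bound and an exponential upper bound. In particular, it has remained unclear whether a Lipschitz Hessian restores the conjecture of [4].

In this work, we settle this question. Let $\eta$ be the learning rate, let $L$ and $M$ be the Lipschitz constants of the gradient and the Hessian, and let $D$ bound the distance to a minimizer. The answer is governed by

$$
\Gamma(T)=\min\Big\{(\eta L)^{1/2}\,T,\ \ (\eta MD)^{1/3}\,T^{2/3},\ \ (\eta MD)^{1/4}\,T^{5/8}\Big\}.\tag{1}
$$

Our contributions are the following.

1. Firstly, we prove that the stability of NAG exceeds the bound for quadratics by a factor of at most $e^{O(\Gamma)}$. For fixed parameters, this improves the exponent from $T$ to $T^{5/8}$.
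2. Secondly, we construct losses that attain the exponent $\Omega(\Gamma)$ in all three regimes of (1). Hence the conjecture of [4] fails even with a Lipschitz Hessian.
3. Thirdly, the case $M=\infty$ gives the exponent $\Theta(T\sqrt{\eta L})$. This closes the gap for small learning rates that was posed as an open question in [5].
4. Finally, we determine the worst-case excess risk of optimally stopped NAG. A single distribution makes every iterate bad, so the lower bound applies to every stopping rule.

## 2. Related work

**Stability of momentum methods.** The closest works are [4] and [5]. The latter amplifies a perturbation by alternating between flat and curved regions, and our lower bound uses the same mechanism. The new difficulty is to produce many such alternations with a convex function whose Hessian changes slowly. Attia and Koren [6] later obtained stable accelerated algorithms by modifying the method. Recently, Lei *et al.* [7] proved stability bounds for stochastic gradient descent with momentum, and Li and Daescu [8] studied accelerated methods on quadratics.

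**Overfitting in convex learning.** Empirical risk minimizers can overfit in high dimension [9, 10], and so can GD when the loss is non-smooth [11, 12, 13]. We take two ideas from this literature. One is to penalize a direction that the sample does not see [9, 10]. The other is to record the sample in the iterate and then decode it [12, 13].

**Dynamics of NAG.** Wang *et al.* [14] and Liu *et al.* [15] analyzed momentum in wide neural networks by writing the residual as a fixed linear recursion and treating the drift of its matrix as a perturbation. We use this technique when the Hessian drifts little. For larger drift, we replace the fixed matrix by a moving non-quadratic potential. Our energy is of the type used by Jin *et al.* [16], and we need the summability of the gradients of NAG established by Shi *et al.* [17]. Our hard instance is a discrete analogue of the defocusing mechanism in billiards [18].

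## 3. Preliminaries

### 3.1. Notation

We write $\|\cdot\|$ for the Euclidean norm or the operator norm, and $s_+=\max\{s,0\}$. The letters $C$ and $c$ denote positive absolute constants whose values may change between occurrences. In the appendices, the constants in $O(\cdot)$ are absolute as well.

### 3.2. Problem setting

**Losses.** For $G,L,D>0$ and $M\in[0,\infty]$, let $\mathcal C(G,L,M,D)$ consist of the families $\{\ell(\cdot;z)\}$ on $\mathbb R^d$, with $d$ arbitrary, that satisfy two conditions.

- Each loss is convex and $C^2$, and is $G$-Lipschitz on the ball $\|\theta\|\le2D$. Its gradient is $L$-Lipschitz and its Hessian is $M$-Lipschitz.
- Every finite convex combination of the losses has a minimizer of norm at most $D$.

Given an i.i.d. sample $S=(z_1,\dots,z_n)$, the empirical risk is $F_S=\frac1n\sum_i\ell(\cdot;z_i)$ and the population risk is $F=\mathbb E\,\ell(\cdot;z)$.

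**NAG.** We use the same form of the method as [5]. Given an objective $f$ and $0<\eta\le1/L$, it starts from $\theta_{-1}=\theta_0=0$ and updates

$$
y_t=\theta_t+\beta_t(\theta_t-\theta_{t-1}),\qquad \theta_{t+1}=y_t-\eta\nabla f(y_t),\tag{2}
$$

where $\beta_0=0$ and $\beta_t=\frac{t-1}{t+2}$ for $t\ge1$. We call $y_t$ the look-ahead point, and write $\theta_t(S)$ for the iterate when $f=F_S$.

**Uniform stability.** Let $\epsilon_{\rm stab}(n,T)$ be the supremum of $|\ell(\theta_T(S);z)-\ell(\theta_T(S');z)|$ over all $z$ and all samples $S,S'$ that differ in one example. It is known [2, 3] that

$$
\mathbb E\big[F(\theta_T(S))-F_S(\theta_T(S))\big]\le\epsilon_{\rm stab}(n,T).\tag{3}
$$

## 4. Main results

Replacing the losses by $\eta\ell$ reduces (2) to the case $\eta=1$ and $L\le1$. We use this normalization in Section 4.1 and in all lemmas.

### 4.1. Intuition behind our proof

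This subsection is heuristic. A small difference $\delta$ between two runs behaves like an oscillator $\ddot\delta+H_t\delta=0$, where $H_t$ is the Hessian along the trajectory. If the curvature alternates between $0$ and $\omega^2$ every $1/\omega$ steps, then $\delta$ can grow like $e^{c\omega T}$. The question is how large $\omega$ can be.

There are three constraints.

- Smoothness requires $\omega^2\le L$.
- NAG moves at speed $O(D/T)$, so the Hessian changes by $O(MD/(\omega T))$ in one period. This requires $\omega^3\lesssim MD/T$.
- A curvature pulse of height $\omega^2$ must extend to a distance $r=\omega^2/M$ from the trajectory. A convex function can contain repeated pulses of this width only if it deflects the trajectory with gradients of size $\omega^2r$. The gradients of NAG have typical size $O(DT^{-3/2})$, which requires $\omega^4\lesssim MDT^{-3/2}$.

These constraints give the three terms of (1).

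### 4.2. Perturbation dynamics for NAG

Let $f$ be convex and $C^2$, with an $L$-Lipschitz gradient, an $M$-Lipschitz Hessian and a minimizer $\theta^*$ of norm at most $D$. Put $g_t=\nabla f(y_t)$, $H_t=\nabla^2f(y_t)$ and $Q_t(\delta)=\langle\delta,H_t\delta\rangle$. We first collect some standard properties of the trajectory.

**Lemma 1.** *All $\theta_t$ and $y_t$ lie within distance $D$ of $\theta^*$. For $t,N\ge1$,*

$$
\max\{f(\theta_t),f(y_t)\}-f(\theta^*)\le\frac{2D^2}{t^2},\qquad \|y_t-y_{t-1}\|\le\frac{CD}{t},
$$

$$
\sum_{t\ge N}\big(\|g_t\|^2+\|y_{t+1}-2y_t+y_{t-1}\|^2\big)\le\frac{CD^2}{N^2}.
$$

The derivative of the iterates with respect to a perturbation of $f$ satisfies

$$
\delta_{t+1}=(I-H_t)(\delta_t+\beta_t\sigma_t)+b_t,\qquad \sigma_t=\delta_t-\delta_{t-1},\tag{4}
$$

where $\delta_{-1}=\delta_0=0$ and $\|b_t\|\le\zeta$ for some $\zeta$. We measure it by

$$
E_t(\omega)=\|\sigma_t\|^2+Q_t(\delta_t)+\omega^2\|\delta_t\|^2+\zeta^2/\omega^2 .
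$$

The next lemma lets us replace $Q_t$ by any nearby potential that increases slowly.

**Lemma 2.** *Let $0<\omega\le1$ and $0\le N<N'$. Suppose that $C^1$ functions $V_N,\dots,V_{N'}$ with $V_t(0)=0$ and numbers $\kappa_t\ge0$ satisfy, for all $\delta$,*

$$
\|\nabla V_t(\delta)-2H_t\delta\|\le4\omega^2\|\delta\|,\tag{5}
$$

$$
V_{t+1}(\delta)-V_t(\delta)\le\tfrac\omega2Q_{t+1}(\delta)+\kappa_t\big(Q_t(\delta)+\omega^2\|\delta\|^2\big).\tag{6}
$$

*Then $E_{N'}(\omega)\le5e^{C\omega(N'-N)}\prod_{t=N}^{N'-1}(1+\kappa_t)\,E_N(\omega)$.*

The choices $V_t=Q_0$ and $V_t=Q_t$ yield the first two terms of (1). For the third term, we use second differences of $f$ at the radius $r=\omega^2/M$:

$$
\Phi_t(u)=f(y_t+u)+f(y_t-u)-2f(y_t),\qquad V_t(\delta)=\frac{\|\delta\|^2}{r^2}\,\Phi_t\Big(\frac{r\delta}{\|\delta\|}\Big),\quad V_t(0)=0.\tag{7}
$$

Convexity bounds the increments of this potential by terms that telescope along the trajectory.

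**Lemma 3.** *Let $0<M<\infty$, $0<\omega\le1$ and $1\le N<N'\le2N$. The functions (7) satisfy (5) and (6) with*

$$
\sum_{t=N}^{N'-1}\kappa_t\le C\Big(\omega N+\frac{MD}{\omega^3\sqrt N}+\frac{M^2D^2}{\omega^7N^2}\Big).
$$

### 4.3. Stability and generalization analysis

**Table 1.** Worst-case uniform stability for $\eta=1/L$ and fixed problem parameters.

| Method | Convex losses | Stability |
|---|---|---|
| GD [3] | smooth | $O(T/n)$ |
| NAG [4] | quadratic | $O(T^2/n)$ |
| NAG [5] | smooth | $\exp(\Theta(T))/n$ |
| NAG (this paper) | smooth, Lipschitz Hessian | $\exp(\Theta(T^{5/8}))/n$ |

For the lower bound, we let the iterate bounce off a sequence of soft walls. Each wall turns it slightly toward a new coordinate and costs little energy. The walls are curved in an additional block of coordinates, so each bounce amplifies a small signal that encodes the sample.

**Lemma 4.** *There is an absolute constant $C_0$ with the following property. Let $n\ge3$ and $0<\omega\le1/C_0$, and let $N$ be an integer with $\omega N\ge C_0\log n$. Then there are nonnegative losses in*

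$$
\mathcal C\big(C_0\omega^2,\ C_0\omega^2,\ C_0(\omega^3N+\omega^4N^{3/2}),\ C_0\big)
$$

*and a distribution with $\min F=0$ such that:*

1. *$\epsilon_{\rm stab}(n,t)\ge\omega/(C_0N)$ for all $t\ge26N$;*
2. *with probability at least $1/2$, $F(\theta_t(S))\ge N^{-2}$ for all $t\ge0$.*

We can now state the main results for an arbitrary learning rate $0<\eta\le1/L$.

**Theorem 1.** *For all losses in $\mathcal C(G,L,M,D)$ and all $n,T\ge1$,*

$$
\epsilon_{\rm stab}(n,T)\le\frac{C\eta G^2T^2}{n}\,e^{C\Gamma(T)},\qquad
\mathbb E F(\theta_T(S))-\inf F\le\frac{2D^2}{\eta T^2}+\frac{C\eta G^2T^2}{n}\,e^{C\Gamma(T)}.
$$

**Theorem 2.** *Suppose that $G\ge LD$, $n\ge3$ and $\Gamma(T)\ge C\log n$. Then there are losses in $\mathcal C(G,L,M,D)$ and a distribution for which $\epsilon_{\rm stab}(n,T)\ge D^2/(\eta T^2)$ and, with probability at least $1/2$,*

$$
F(\theta_t(S))-\inf F\ge\frac{cD^2}{\eta T^2}\qquad\text{for every }t\ge0.
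$$

Let $\Lambda(T)$ be the supremum of $n\,\epsilon_{\rm stab}(n,T)$ over $n$ and over the class. It is the smallest number for which NAG is always $\Lambda(T)/n$-stable.

**Corollary 1.** *Let $G=L=D=1$ and $0<\eta\le1$.*

1. *If $M\in[1,\infty]$ and $\eta T^2\ge C$, then $c\,\Gamma(T)\le\log\Lambda(T)\le C\,\Gamma(T)$.*
2. *Let $M=1$, $n\ge C$ and $\epsilon_n=\min\{(\log n)^{-3},\ \eta^{-1/5}(\log n)^{-16/5}\}$. Some $T=T(n,\eta)$ gives expected excess risk at most $C\epsilon_n$ on every problem. On some problem, with probability at least $1/2$, every iterate has excess risk at least $c\,\epsilon_n$.*

**Remark 1.** With the best learning rate and stopping time, NAG needs $\exp(\Theta(\epsilon^{-5/16}))$ examples to reach excess risk $\epsilon$. By (3) and Table 1, $O(\epsilon^{-2})$ examples suffice for GD.

**Remark 2.** For small $\eta$, the lower bound of [5] has exponent $\Omega(\eta LT)$, and Theorem 2 with $M=\infty$ raises it to $\Omega(T\sqrt{\eta L})$. The matching upper bound does not need second derivatives. Indeed, if $\eta=1$ and $\delta_t$ is the difference of two runs, then $A_t=\|\sigma_t\|+\sqrt L\|\delta_t\|$ satisfies $A_{t+1}\le(1+3\sqrt L)A_t+4G/n$ by the triangle inequality.

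**Remark 3.** A relative bound on the Hessian does restore polynomial stability. Suppose that $\nabla^2\ell(\theta';z)\preceq e^{B\|\theta-\theta'\|}\nabla^2\ell(\theta;z)$, as holds for logistic regression with features of norm at most $B$ [19]. Apply Lemma 2 on $[0,T]$ with $V_t=Q_t$, $\omega=1/T$ and $1+\kappa_t=e^{B\|y_{t+1}-y_t\|}$. Lemma 1 and the reduction in Appendix F then give $\epsilon_{\rm stab}\le C\eta G^2T^2(2T)^{CBD}/n$.

## 5. Conclusion and future work

We have determined the stability exponent and the optimally stopped excess risk of NAG on convex losses with Lipschitz Hessians. This regularity reduces the exponent from $T$ to $T^{5/8}$, but it does not prevent overfitting.

The upper bounds hold in every dimension, while our hard instance has dimension $\exp(O(n\log n))$. The exponent in fixed dimension remains open. Other directions are bounds on higher derivatives and stochastic gradients.

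## Appendix A. Proof of Lemma 1

Put $a_t=(t+2)/2$, $v_t=\theta_t-\theta_{t-1}$ and $p_t=\theta_t+a_t(y_t-\theta_t)$. By (2),

$$
p_{t+1}=p_t-a_tg_t=\theta_t+a_tv_{t+1}.
$$

Let $h_t=f(y_t)-f(\theta^*)-\frac12\|g_t\|^2$. Smoothness gives $h_t\ge f(\theta_{t+1})-f(\theta^*)\ge0$.

A convex function with a $1$-Lipschitz gradient satisfies

$$
f(y')\ge f(y)+\langle\nabla f(y),y'-y\rangle+\tfrac12\|\nabla f(y')-\nabla f(y)\|^2 .
$$

Taking $y=y_t$ and $y'\in\{\theta^*,y_{t-1}\}$, we get

$$
\langle g_t,y_t-\theta^*\rangle\ge h_t+\|g_t\|^2,\qquad \langle g_t,y_t-\theta_t\rangle\ge h_t-h_{t-1}+\|g_t\|^2 .
$$

Since $p_t-\theta^*=(y_t-\theta^*)+(a_t-1)(y_t-\theta_t)$, it follows that

$$
\tfrac12\|p_{t+1}-\theta^*\|^2-\tfrac12\|p_t-\theta^*\|^2\le-a_t^2h_t+a_t(a_t-1)h_{t-1}-\tfrac12a_t^2\|g_t\|^2 .
$$

Here $a_0=1$ and $a_t(a_t-1)\le a_{t-1}^2$. Summing gives

$$
\|p_{t+1}-\theta^*\|^2+2a_t^2h_t+\sum_{s\le t}a_s^2\|g_s\|^2\le D^2 .
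$$

This proves the bounds on the function values and the gradients. The points $\theta_t$ and $y_t$ are convex combinations of the $p_s$, so they lie within $D$ of $\theta^*$. Consequently $\|v_{t+1}\|\le2D/a_t$. The remaining bounds follow from

$$
y_t-y_{t-1}=\beta_tv_t-g_{t-1},\qquad y_{t+1}-2y_t+y_{t-1}=(\beta_{t+1}-1)v_{t+1}-2g_t+g_{t-1}.\qquad\square
$$

## Appendix B. Proof of Lemma 2

Let $W_t(\delta)=V_t(\delta)+3\omega^2\|\delta\|^2$. By (5),

$$
\omega^2\|\delta\|^2\le(W_t-Q_t)(\delta)\le5\omega^2\|\delta\|^2,\qquad \|\nabla(W_t-Q_t)(\delta)\|\le10\omega^2\|\delta\|.\tag{8}
$$

Thus $\tilde E_t=\|\sigma_t\|^2+W_t(\delta_t)+\zeta^2/\omega^2$ lies between $E_t(\omega)$ and $5E_t(\omega)$.

For $h\in[0,1]$ and real $p,d$, we have the identity

$$
((1-h)p-d)^2+h(1-h)^2p^2-(p-d)^2-hd^2=-h(p-d)^2-h^2(1-h)p^2\le0 .
$$

Apply it in an eigenbasis of $H_t$, with $p=\delta_t+\beta_t\sigma_t$ and $d=\delta_t$. Adding $b_t$ by the triangle inequality and using $\zeta\le\omega\tilde E_t^{1/2}$, we obtain

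$$
\|\sigma_{t+1}\|^2+Q_t(\delta_{t+1})\le\Big(\sqrt{\|\sigma_t\|^2+Q_t(\delta_t)}+\sqrt2\,\zeta\Big)^2\le\|\sigma_t\|^2+Q_t(\delta_t)+C\omega\tilde E_t .
$$

In particular, $\|\sigma_{t+1}\|\le C\tilde E_t^{1/2}$. Every point of the segment $[\delta_t,\delta_{t+1}]$ therefore has norm at most $C\tilde E_t^{1/2}/\omega$. By (8), $W_t-Q_t$ changes by at most $C\omega\tilde E_t$ along this segment. Hence

$$
E':=\|\sigma_{t+1}\|^2+W_t(\delta_{t+1})+\zeta^2/\omega^2\le(1+C\omega)\tilde E_t .
$$

Finally, (6) and (8) give $\tilde E_{t+1}\le(1+\kappa_t)E'+\frac\omega2\tilde E_{t+1}$. Since $(1-\omega/2)^{-1}\le1+\omega$, iterating proves the lemma. $\square$

## Appendix C. Proof of Lemma 3

Taylor's theorem gives $|(\Phi_t-Q_t)(u)|\le M\|u\|^3/3$ and $\|\nabla(\Phi_t-Q_t)(u)\|\le M\|u\|^2$. Differentiating (7), we get

$$
\|\nabla(V_t-Q_t)(\delta)\|\le\tfrac23Mr\|\delta\|+Mr\|\delta\|\le2\omega^2\|\delta\| .
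$$

Thus $V_t$ is $C^1$, including at the origin, and (5) holds.

Let $k=\lceil4/\omega\rceil$ and $f_s=f(y_s)$, and define

$$
e_s=(y_s-y_{s-1})-\frac{y_{s+k}-y_s}{k}.
$$

Fix $u$ with $\|u\|=r$. Using convexity twice at the point $y_s\pm u$,

$$
\begin{aligned}
f(y_s\pm u)-f(y_{s-1}\pm u)&\le\langle\nabla f(y_s\pm u),y_s-y_{s-1}\rangle\\
&\le\frac{f_{s+k}-f(y_s\pm u)\pm\langle\nabla f(y_s\pm u),u\rangle}{k}+\langle\nabla f(y_s\pm u),e_s\rangle .
\end{aligned}
$$

We add the two inequalities and use

$$
\Phi_s(u)\ge0,\qquad\langle\nabla\Phi_s(u),u\rangle\le2Q_s(u)+Mr^3,\qquad\|\nabla f(y_s+u)+\nabla f(y_s-u)-2g_s\|\le Mr^2 .
$$

This yields

$$
\Phi_s(u)-\Phi_{s-1}(u)\le\frac{2Q_s(u)+Mr^3}{k}+Mr^2\|e_s\|+2J_s,
$$

where

$$
J_s=\frac{f_{s+k}-f_s}{k}-(f_s-f_{s-1})+\langle g_s,e_s\rangle .
$$

Convexity at $y_s$ shows that $J_s\ge0$. After multiplying by $\|\delta\|^2/r^2$, we obtain (6) with

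$$
\kappa_{s-1}=\frac1k+\frac{M\|e_s\|}{\omega^2}+\frac{2M^2J_s}{\omega^6}.
$$

It remains to sum over $N<s\le N'$. We have $\|e_s\|\le\sum_{j=s}^{s+k-1}\|y_{j+1}-2y_j+y_{j-1}\|$. Lemma 1 and Minkowski's inequality give $(\sum_s\|e_s\|^2)^{1/2}\le CkD/N$. By the Cauchy–Schwarz inequality,

$$
\sum_s\|e_s\|\le\frac{CkD}{\sqrt N},\qquad\sum_s\langle g_s,e_s\rangle\le\frac{CkD^2}{N^2}.
$$

The function values in $\sum_sJ_s$ telescope to

$$
\frac1k\sum_{i=1}^k(f_{N'+i}-f_{N+i})-(f_{N'}-f_N)\le\frac{CD^2}{N^2}.
$$

Substituting $4/\omega\le k\le5/\omega$ completes the proof. $\square$

## Appendix D. Supporting lemmas

**Lemma 5.** *For $p\ge4$, the function $\rho_p(w)=(1+\sum_i(w_i)_+^p)^{1/p}$ is convex and $C^3$. For $k=1,2,3$, its $k$-th derivative in direction $h$ is at most $Cp^k\|h\|_p^k$ in absolute value.*

*Proof.* The function is a monotone norm of nonnegative convex functions, so it is convex. By Hölder's inequality, the $j$-th directional derivative of $Z=\rho_p^p$ is at most $p^j\rho_p^{p-j}\|h\|_p^j$ in absolute value. The chain rule for $Z^{1/p}$ gives the bound $Cp^k\rho_p^{1-k}\|h\|_p^k$, and $\rho_p\ge1$. $\square$

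**Lemma 6.** *If unit vectors $m_j$ have pairwise nonpositive inner products, then $\sum_j\langle m_j,h\rangle^2\le2\|h\|^2$ for all $h$.*

*Proof.* Their Gram matrix is $I-A\succeq0$, where $A$ has nonnegative entries. The Perron–Frobenius theorem gives $\|A\|=\lambda_{\max}(A)\le1$. $\square$

In (2), the velocity of a coordinate obeys $v_{t+1}=\beta_tv_t+P_t$, where $P_t$ is minus the partial derivative at $y_t$. We call $P_t$ the *force* and the resulting position the *response*.

**Lemma 7.** *The velocity, the response and its look-ahead value are linear in the forces, with nonnegative coefficients. A constant force $P$ gives $v_t=P(t+2)/4$ for $t\ge2$. Moreover, for $2\le s\le t$,*

$$
\Pi_{s,t}:=\prod_{j=s}^{t-1}\beta_j=\frac{(s-1)s(s+1)}{(t-1)t(t+1)}.
$$

*Proof.* Each claim follows by induction on $t$. $\square$

## Appendix E. Proof of Lemma 4

Fix a convex $C^3$ function $\varphi$ with $\varphi=0$ on $(-\infty,2]$ and $\varphi'=1$ on $[3,\infty)$. Then $0\le\varphi'\le1$, $\varphi(s)\le(s-2)_+$ and $\varphi(4)\ge1$. Let $\chi(u)=\sqrt{1+\|u\|^2}-1$, and set

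$$
K=\omega N,\qquad\nu=\frac{c_1}{N\sqrt{1+\omega K}},\qquad a=\frac\nu\omega,\qquad\varepsilon=10^{-5},\qquad\lambda=10^{-6}a\,n^{-12}.
$$

We choose the absolute constant $c_1$ small and then $C_0$ large. Thus $\omega$, $1/K$ and $1/N$ are as small as needed, and $a\le1$.

The distribution is uniform on $\mathcal Z=\{1,\dots,n^2\}$. Let $\mathcal A$ be the set of $n$-element subsets of $\mathcal Z$, and put $h_A=\mathbf 1_A-n\mathbf 1_{\mathcal Z\setminus A}$. The parameter is

$$
\theta=(x,\xi,u,\tilde u,o)\in\mathbb R^{J+1}\times\mathbb R^{\mathcal Z}\times\mathbb R^{\mathcal A}\times\mathbb R^{\mathcal A}\times\mathbb R .
$$

The first block has the basis $e_0,\dots,e_J$, and $x^0=\langle e_0,x\rangle$. The loss $\ell(\theta;z)$ is the sum of five nonnegative convex terms:

$$
\begin{aligned}
\ell_1&=N^{-2}\varphi\Big(20-x^0-\tfrac1{10}\xi_z+\lambda\rho_{n^2}\big((20\langle h_A,\xi\rangle-u_A)_{A\in\mathcal A}\big)\Big),\\
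\ell_2&=\nu^2\varphi\Big(\rho_4\big(((\langle m_j,x\rangle-d_j)/a)_{1\le j\le J}\big)+\varepsilon\chi(u/a)\Big),\\
\ell_3&=\nu^2\varphi\big(\rho_4((\varsigma u-\tilde u)/a)\big),\\
\ell_4&=\omega^2R^2\varphi\big(\rho_4((\tilde u_A/R)_{A\not\ni z})\big),\\
\ell_5&=N^{-2}\varphi(104-o).
\end{aligned}
$$

The term $\ell_1$ launches $x$ and writes the sample into $u$. The walls in $\ell_2$ amplify $u$, and $\ell_3$ passes its momentum to $\tilde u$. Then $\ell_4$ penalizes $\tilde u$ on unseen examples, while $\ell_5$ keeps the risk large until this happens. The number $J$, the unit vectors $m_j$, the offsets $d_j$, the sign $\varsigma$ and the radius $R$ are chosen below.

With probability at least $1-\binom n2/n^2\ge1/2$, the examples are distinct. We consider such a sample and identify it with a set $S\in\mathcal A$.

**Step 1: the dynamics do not depend on $S$.** We claim that, at every iterate and look-ahead point, $u$ and $\tilde u$ are supported on the coordinate $S$, and

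$$
\xi=\frac{X}{10n}\mathbf 1_S-20Uh_S .\tag{9}
$$

Here $X$ and $U$ are the responses to forces $P_t\in[0,N^{-2}]$ and $\lambda\gamma_tP_t$, with $\gamma_t\in[0,1]$.

Assume the claim up to time $t$. Since $0\le U\le\lambda X$, the vector $\xi$ takes one nonnegative value on $S$ and one outside $S$. If $A\ne S$, then $\mathcal Z\setminus A$ meets both $S$ and its complement, so $\langle h_A,\xi\rangle\le0$. Therefore only the coordinate $S$ can contribute to $\rho_{n^2}$. Its value is

$$
2X-400\|h_S\|^2U-u_S,\qquad\text{where }\|h_S\|^2\le n^4 .\tag{10}
$$

Let $\gamma_t$ be the corresponding partial derivative of $\rho_{n^2}$. Let $P_t$ be $N^{-2}$ times the value of $\varphi'$ in $\ell_1$, which is the same for all $z\in S$. Then the next step preserves (9), and $\ell_1$ exerts the forces $P_t$ on $x^0$ and $\lambda\gamma_tP_t$ on $u_S$.

The terms $\ell_2$ and $\ell_3$ exert no force on the zero coordinates $u_A,\tilde u_A$. For $z\in S$, the term $\ell_4$ and its gradient vanish. This proves the claim.

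The resulting recursion for $(x,X,U,u_S,\tilde u_S,o)$ is the same for every $S\in\mathcal A$. We may therefore choose the remaining parameters along this one trajectory. From now on, $u$ and $\tilde u$ denote the scalars $u_S$ and $\tilde u_S$. We write $v_t$ for the velocity of $x$ and $s_t$ for the velocity of $u$.

The coordinate $o$ evolves independently. For the other coordinates, Steps 2 and 3 use one term at a time, and Step 4 checks that the omitted terms contribute nothing.

**Step 2: the launch.** Run NAG with $\ell_1$ until time $t_1=23N$. In this phase, $x=Xe_0$ and $u=U$.

By Lemma 7, $X$ and its look-ahead value are at most $(t^2+O(t))/(8N^2)$. This is at most $100$ for $t\le26N$. During this period, as long as $|u|\le20a$, the argument of $\varphi$ in $\ell_1$ is within $1$ of $20-x^0$. Consequently,

$$
P_t=N^{-2}\ \text{ if }x^0\le16,\qquad P_t=0\ \text{ if }x^0\ge19,\tag{11}
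$$

where $x^0$ is evaluated at the look-ahead point.

The force is thus $N^{-2}$ for $t\le11N$. At time $11N$ we have $x^0\ge15$, and the speed is at least $11/(4N)$. By the formula for $\Pi$, the coordinate $x^0$ gains more than $10$ by time $22N$. Hence $P_t=0$ on $[22N,23N]$, and $\|v_{t_1}\|\ge c/N$.

For $3N\le t\le11N$, the value (10) is at least $X\ge1$, so $\gamma_t\ge1/2$. Also, $u$ moves freely with decreasing velocity during the last $N$ steps. It follows that

$$
c\lambda\le u_{t_1}\le100\lambda\le10^{-4}a,\qquad0\le s_{t_1}\le u_{t_1}/N .
$$

**Step 3: the bounces.** Let $\tau=\lceil50/\omega\rceil$, $\tau'=\lceil100/(\varepsilon\omega)\rceil$ and $t_{j+1}=t_j+\tau+\tau'$. Within one round $[t_j,t_{j+1}]$, every factor $\Pi_{s,t}$ is at least $1/2$, because $K$ is large. Suppose that

$$
\|v_{t_j}\|\ge9\nu,\qquad0<|u_{t_j}|\le10^{-4}a,\qquad0\le s_{t_j}/u_{t_j}\le\varepsilon\omega/8,\tag{12}
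$$

and that $x$ has so far stayed in $\mathcal E_j=\operatorname{span}(e_0,\dots,e_{j-1})$. This holds for $j=1$. Define

$$
\vartheta_j=\frac{3\nu}{\|v_{t_j}\|},\qquad m_j=\vartheta_j\frac{v_{t_j}}{\|v_{t_j}\|}+\sqrt{1-\vartheta_j^2}\,e_j,\qquad d_j=\langle m_j,x_{t_j}\rangle .
$$

In round $j$ we run NAG on

$$
B_j=\nu^2\varphi\big(\rho_4(w)+\varepsilon\chi(u/a)\big),\qquad w=(\langle m_j,x\rangle-d_j)/a .
$$

Let $\alpha_t=\langle m_j,v_t\rangle$, so that $\alpha_{t_j}=3\nu$. A bar denotes a look-ahead value, and $\varphi'_t$ denotes the value of $\varphi'$ at the look-ahead point. The dynamics are

$$
\alpha_{t+1}=\beta_t\alpha_t-\omega\nu\,\varphi_t'\,\rho_4'(\bar w_t),\qquad
s_{t+1}=\beta_ts_t-q_t\bar u_t,\qquad q_t=\frac{\varepsilon\omega^2\varphi_t'}{\sqrt{1+\bar u_t^2/a^2}} .\tag{13}
$$

By symmetry, assume that $\hat u:=u_{t_j}>0$.

*(a) The signal barely moves during the first $\tau$ steps.* We have $0\le q_t\le\varepsilon\omega^2$ and $\tau\le51/\omega$. Induction on $t$ gives

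$$
|s_t|\le80\varepsilon\omega\hat u,\qquad u_t,\bar u_t\in[\hat u/2,\,3\hat u/2].
$$

*(b) The bounce is nearly elastic and ends within $\tau$ steps.* During these steps, (13) gives $|\alpha_t|\le54\nu$. In the plane of $m_j$ and $u$, the gradient of $B_j$ is $O(\omega\nu)$ and its Hessian is $O(\omega^2)$.

Let $g$ be this planar gradient at the look-ahead point. In one step, $B_j$ changes by $\langle g,(\alpha_{t+1},s_{t+1})\rangle+O(\omega^2\nu^2)$. The quantity $\frac12(\alpha_t^2+s_t^2)$ changes by the negative of the same inner product, up to $O((\omega^2+1/N)\nu^2)$. Therefore

$$
\tfrac12(\alpha_t^2+s_t^2)+B_j(x_t,u_t)\ \text{ changes by at most }\ C(\omega+1/K)\nu^2\ \text{ over the }\tau\text{ steps.}\tag{14}
$$

This energy thus stays in $[4.4\nu^2,4.7\nu^2]$, so $|\alpha_t|\le4\nu$. If $w_t\le4$, then $B_j\le2.1\nu^2$, and hence $|\alpha_t|\ge\nu$. If $w_t\ge4$, then $\bar w_t\ge3$, the normal force has magnitude at least $\omega\nu/2$, and $\alpha_{t+1}\le\alpha_t-\omega\nu/4$. In all cases, $|\alpha_{t+1}-\alpha_t|\le2\omega\nu$.

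It follows that $w$ rises from $0$ to $4$ within $4/\omega+1$ steps and remains at least $4$ for at most $32/\omega+1$ steps. It then falls below $0$ within $4/\omega+1$ steps. Once $\alpha_t$ is negative, it stays negative. Thus $\alpha_t<0$ and $w_t,\bar w_t\le0$ from time $t_j+\tau$ to the end of the round.

*(c) The signal is amplified.* Since $\alpha_t$ changes sign, (13) implies $\omega\nu\sum_t\varphi'_t\ge3\nu/2$, where the sum is over the first $\tau$ steps. Hence $\sum_tq_t\ge\varepsilon\omega$. By (12) and (a), $s_{t_j+\tau}=-\hat s$ for some $\hat s$ with

$$
\varepsilon\omega\hat u/8\le\hat s\le80\varepsilon\omega\hat u .
$$

During the next $\tau'$ steps, no force acts as long as $|\bar u_t|\le a$. Free motion moves $u$ downward by an amount between $\tau'\hat s/2$ and $\tau'\hat s$, where $12.5\,\hat u\le\tau'\hat s\le8080\,\hat u$. Therefore $|u_t|,|\bar u_t|\le10^4\hat u\le a$ throughout the round, and $u_{t_{j+1}}\le-\tau'\hat s/3$. We conclude that

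$$
|u_{t_{j+1}}|\ge4|u_{t_j}|,\qquad c\,\omega\le s_{t_{j+1}}/u_{t_{j+1}}\le3/\tau'\le\varepsilon\omega/8 .\tag{15}
$$

*(d) The speed lasts for all rounds.* Stop after the first round $J$ with $|u_{t_{J+1}}|>10^{-4}a$. By (15) and $u_{t_1}\ge c\lambda$, there are at most $C\log n$ rounds. Since $K\ge C_0\log n$, there are at most $K$ rounds, and they end before time $24N$.

The part of $v_t$ orthogonal to $m_j$ is only multiplied by the factors $\beta_t$. By (14), the quantity $Y_j=\|v_{t_j}\|^2+s_{t_j}^2$ satisfies

$$
Y_{j+1}\ge\Pi_{t_j,t_{j+1}}^2Y_j-C(\omega+1/K)\nu^2 .
$$

Since $\Pi_{23N,24N}\ge c$, we obtain

$$
Y_{j+1}\ge cN^{-2}-C(1+\omega K)\nu^2=(c-Cc_1^2)N^{-2}.
$$

For small $c_1$, this gives $\|v_{t_{j+1}}\|\ge9\nu$. Hence (12) holds at the start of every round.

**Step 4: the omitted terms are inactive.** In round $j$, the force on $x$ is a nonpositive multiple of $m_j$. Thus

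$$
v_t=\Pi_{t_j,t}\,(v_{t_j}-I_tm_j),\qquad0\le I_t\le11\nu,
$$

where the upper bound follows from $\alpha_t\ge-4\nu$. Since $\|v_{t_j}\|^2\ge81\nu^2$, this formula has two consequences.

- The projection of $v_t$ onto $\mathcal E_j$ is a positive multiple of $v_{t_j}$.
- Any two velocities in round $j$ have a positive inner product.

Iterating the first fact, the projection of $v_t$ onto $\mathcal E_i$ is a positive multiple of $v_{t_i}$ whenever $t_i\le t\le t_{J+1}$. Therefore

$$
\langle e_0,v_t\rangle\ge0,\qquad\langle m_i,v_t\rangle<0\ \ (t\ge t_{i+1}),\qquad\langle v_{t_j},v_t\rangle\ge0\ \ (t\le t_j).\tag{16}
$$

For the last inequality, suppose that $t$ lies in round $i<j$. Project $v_{t_j}$ onto $\mathcal E_{i+1}$ and use the second fact. If $t\le t_1$, then $v_t$ is a nonnegative multiple of $e_0$, and the first inequality applies.

By (16) and (11), $\ell_1$ stays inactive after the launch. By (16), the argument of each wall stays nonpositive after its round.

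It is also nonpositive before its round. For $t<t_j$, write

$$
\bar x_t-x_{t_j}=(\bar x_t-x_{t+1})-\sum_{k=t+2}^{t_j}v_k\in\mathcal E_j .
$$

The first term is a nonnegative multiple of $-e_0$ or of some $m_i$ with $i<j$. By (16), the whole vector has a nonpositive inner product with $v_{t_j}$, and hence with $m_j$. In the same way, $\langle m_j,x_{t_1}\rangle\le d_j$, and $\langle m_i,m_j\rangle\le0$ for $i<j$.

Finally, $\ell_3$ is inactive for either sign $\varsigma$, because $|u|\le a$ and $\tilde u=0$. So we have described the true run up to time $t_{J+1}$.

**Step 5: the signal is stored permanently.** Let $\varsigma$ be the sign of $u_{t_{J+1}}$, and assume by symmetry that it is positive. By (15), the velocity $s_*=s_{t_{J+1}}$ lies in $[c\nu,\nu]$. We claim that the velocity of $\tilde u$ exceeds $s_*/8$ within the next $15a/s_*\le C/\omega$ steps.

Suppose that it does not. As long as $|u|\le20a$, the terms $\ell_1$ and $\ell_2$ are inactive and $x$ moves freely, so (16) keeps the arguments of the walls nonpositive. The term $\ell_3$ exerts opposite forces on $u$ and $\tilde u$, so the velocity of $u+\tilde u$ stays in $[s_*/2,s_*]$. The velocity of $u$ then lies in $[0,s_*]$, and by induction $0\le u\le20a$ throughout this period.

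Moreover, $u-\tilde u$ increases by at least $s_*/4$ per step, and reaches $3a$ within $\lceil12a/s_*\rceil$ steps. From then on, the force on $\tilde u$ is at least $\omega\nu/2$. After $\lceil1/\omega\rceil$ further steps, its velocity is at least $\nu/4>s_*/8$. This contradiction proves the claim.

By Step 1, the only force on $\tilde u$ at any time comes from $\ell_3$, and this force is nonnegative. Its velocity reaches $c\nu$ before time $25N$. Whatever the other coordinates do afterwards, Lemma 7 gives

$$
\tilde u_t\ge4R\quad\text{for all }t\ge26N,\qquad R:=c_2\nu N,
$$

for a small absolute constant $c_2$. Note that $a\le R\le1$, since $R=c_2Ka$.

**Step 6: regularity.** By Step 4 and Lemma 6, the map $x\mapsto(\langle m_j,x\rangle)_j$ has norm at most $\sqrt2$ from $\ell^2$ to $\ell^4$. Since $|\mathcal A|\le2^{n^2}$, the linear map inside $\rho_{n^2}$ has norm $O(n^2)$ from $\ell^2$ to $\ell^{n^2}$. The first three derivatives of $\chi$ and $\varphi$ are $O(1)$.

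By Lemma 5 and the chain rule, the derivatives of order $k=1,2,3$ have norms

$$
O(N^{-2})\ \text{ for }\ell_1,\ell_5,\qquad O(\omega^2a^{2-k})\ \text{ for }\ell_2,\ell_3,\qquad O(\omega^2R^{2-k})\ \text{ for }\ell_4 .
$$

Thus the gradient and the Hessian of the loss are $O(\omega^2)$ everywhere. Its third derivative is $O(\omega^2/a)=O(\omega^3N+\omega^4N^{3/2})$. All losses vanish at the point $(x_{t_1},0,0,0,102)$, whose norm is $O(1)$. Hence the family belongs to the stated class, and $\min F=0$.

**Step 7: risk and stability.** For $t\le26N$, Lemma 7 gives $o_t\le100$, so $\ell_5\ge N^{-2}$. For $t\ge26N$ and $z\notin S$, Step 5 gives

$$
\ell(\theta_t(S);z)\ge\omega^2R^2\ge\frac{cK^2}{N^2(1+\omega K)}\ge\frac{cK}{N^2}.\tag{17}
$$

These examples have total probability $1-1/n$. Since $K$ is large, the second assertion follows.

For the first assertion, let $S'$ be obtained from $S$ by replacing one example with some $z\notin S$. By Step 1, all examples in $S'$ have the same loss at $\theta_t(S')$. By Lemma 1, this loss is at most $C/N^2$. Comparing with (17), we get $\epsilon_{\rm stab}(n,t)\ge cK/N^2=c\,\omega/N$. $\square$

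## Appendix F. Proof of Theorem 1

Normalize to $\eta=1$, and let $S,S'$ differ in one example. For $s\in[0,1]$, run NAG on $f=(1-s)F_S+sF_{S'}$. This function satisfies the assumptions of Section 4.2, so its trajectory stays in the ball of radius $2D$.

The derivative $\delta_t=\partial_s\theta_t$ obeys (4) with $b_t=(\nabla F_S-\nabla F_{S'})(y_t)$ and $\zeta=2G/n$. By integration over $s$ and the Lipschitz property, it suffices to show

$$
\|\delta_T\|\le C\zeta T^2e^{C\Gamma(T)}.\tag{18}
$$

Put $\mu=\min\{L,MD\}^{1/2}$. By Lemma 1, $\|H_t-H_0\|\le2\mu^2$. Hence the fixed potential $V_t=Q_0$ satisfies (5) and (6) with $\kappa_t=0$ whenever $\omega\ge\mu$. If $\mu T\le1$, Lemma 2 with $\omega=1/T$ proves (18).

Otherwise, let $N_0=\lfloor1/\mu\rfloor$. The same argument gives $E_{N_0}(1/N_0)\le C\zeta^2N_0^2$. Since $1/2\le\mu N_0\le1$, the definition (1) gives $1/2\le\Gamma(N_0)\le1$.

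Split $[N_0,T]$ into intervals $[N,N']$ with $N=2^jN_0$ and $N'=\min\{2N,T\}$. On each interval take

$$
\omega=\Gamma(N)/N=\min\big\{L^{1/2},\ (MD/N)^{1/3},\ (M^2D^2/N^3)^{1/8}\big\}\le1 .
$$

There are three cases.

- If $\omega^2=L$, use $V_t=Q_0$ and $\kappa_t=0$.
- If $\omega^3=MD/N$, use $V_t=Q_t$ and $\kappa_t=M\|y_{t+1}-y_t\|/\omega^2$. Lemma 1 gives $\sum_t\kappa_t\le CMD/\omega^2=C\omega N$.
- If $\omega^4=MD/N^{3/2}$, use Lemma 3. Each of the three terms in its bound equals $\omega N$.

In every case, Lemma 2 and $\Gamma(N)\ge1/2$ give $E_{N'}(\omega)\le e^{C\Gamma(N)}E_N(\omega)$.

Between consecutive intervals, including the initial one, $\omega$ changes by a factor of at most $2$. This changes the energy by a factor of at most $4$, which is absorbed into $e^{C\Gamma(N)}$. Since $\Gamma(2N)\ge2^{5/8}\Gamma(N)$, the exponents sum to $O(\Gamma(T))$. The last value of $\omega$ is at least $1/(2T)$, so

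$$
\frac{\|\delta_T\|^2}{4T^2}\le E_T(\omega)\le C\zeta^2N_0^2\,e^{C\Gamma(T)} .
$$

This proves (18). The risk bound follows from (3), Lemma 1 and $\mathbb E\min F_S\le\inf F$. $\square$

## Appendix G. Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* Let $N=\lfloor T/26\rfloor$ and $\omega=c_3\Gamma(T)/T$, where $c_3$ is a sufficiently small absolute constant. The hypotheses of Lemma 4 hold when $\Gamma(T)\ge C\log n$. By (1),

$$
\omega^2\le c_3^2\,\eta L,\qquad\omega^3N+\omega^4N^{3/2}\le2c_3^3\,\eta MD .
$$

Put $\varrho=D/C_0$, and replace each loss of Lemma 4 by $(\varrho^2/\eta)\,\ell(\theta/\varrho;z)$. The new losses belong to $\mathcal C(LD,L,M,D)$. Their iterates with learning rate $\eta$ are $\varrho$ times the original iterates with learning rate $1$. Both bounds of Lemma 4 are multiplied by $\varrho^2/\eta$. Since $\omega N$ exceeds a large constant, the theorem follows. $\square$

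*Proof of Corollary 1.* Put $\tau=T\sqrt\eta\ge1$.

For the first part, apply Theorem 2 with $n=\lfloor e^{\Gamma(T)/C}\rfloor$. Together with Theorem 1, this gives

$$
\tau^{-2}e^{c\Gamma(T)}\le\Lambda(T)\le C\tau^2e^{C\Gamma(T)} .
$$

Since $\Gamma(T)\ge\sqrt\tau$, the polynomial factors are absorbed for large $\tau$.

For the second part, $\Gamma(T)=\min\{\tau^{2/3},\eta^{-1/16}\tau^{5/8}\}$. Hence $\Gamma(T)=\Theta(\log n)$ exactly when $\tau^{-2}=\Theta(\epsilon_n)$. At the largest $T$ with $\Gamma(T)\le c\log n$, Theorem 1 bounds the excess risk by $O(\tau^{-2}+\tau^2n^{-1/2})=O(\epsilon_n)$. Theorem 2, applied at the smallest $T$ with $\Gamma(T)\ge C\log n$, gives the lower bound. $\square$
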